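# Certifying Convexity of Absorption Times with One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Absorbing Markov chains describe random processes that run until they reach a goal. Ermon, Gomes, Sabharwal, and Selman (2014) studied finite absorbing chains whose transient part is reversible with respect to a fixed positive distribution, which is also the initial distribution. They showed that these chains form a convex set, that the expected absorption time is convex on it, and that this time can be minimized efficiently under interval and equality constraints. We give a proof whose core is a single application of the arithmetic-geometric mean inequality. It needs no eigenvalues, positive definiteness, or results on matrix convexity. The same calculation supplies separating hyperplanes. For rational data, the ellipsoid method then finds a feasible chain within $\varepsilon$ of optimal, if the problem is feasible, in time polynomial in the input length and $\log(1/\varepsilon)$.

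## Introduction

Many randomized procedures, local search among them, move through a finite set of states and stop on reaching a solution. A designer who controls the transition probabilities would like them to stop early. Reversibility often makes such design problems tractable, as Boyd, Diaconis, and Xiao (2004) showed for mixing. Ermon et al. (2014, Theorem 1) proved the counterpart for absorption: the problem is convex if the transient part of the chain is reversible with respect to a fixed positive initial distribution. This paper asks: *How little is needed to prove that theorem?*

The original proof symmetrizes the transient block, locates its eigenvalues, deduces positive definiteness, and then cites the convexity of $x^TY^{-1}x$ (Boyd and Vandenberghe 2004). The shortest alternative we know uses the Dirichlet principle for mean hitting times (Aldous and Fill 2002, Chapter 3; see also Huang and Mao 2018). This is the discrete form of the variational formula for torsional rigidity (Pólya 1948; Bifulco and Mugnolo 2023), and it expresses the objective as a maximum of affine functions. Its proof has two stages: one shows that a quadratic form is nonnegative, and then completes the square in that form.

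We reach the same classical formula in one stage. Once an extra index is added, the objective and the equations for the absorption times become the rows of one symmetric nonnegative array. Pairing each entry with its mirror image proves the formula, and all three parts of the theorem follow from it.

The ingredients are known. The pairing is the weighted Schur test (Schur 1911). Weighting by the solution of $Ah=\mathbf 1$ is the idea behind the landscape function, which Filoche, Mayboroda, and Tao (2021) use for symmetric $M$-matrices. An extra row and column also appear in the Schur complement proof that $x^TY^{-1}x$ is convex. Our contribution is only the observation that the weighted test, applied to the enlarged array, gives the whole formula. We have not seen this argument elsewhere.

## Absorbing Chains and Their Running Times

Let $\mathcal X=S\sqcup\mathcal T$ be a finite state space with sinks $S$, and let $n=|\mathcal T|\ge1$. Write $p_{ij}$ for the probability of a step from $i$ to $j$. As in Ermon et al. (2014), transition matrices are column stochastic, so $P_{ji}=p_{ij}$. Listing the sinks last gives

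$$P=\begin{pmatrix}Q&0\\R&I\end{pmatrix}.\tag{1}$$

**Definition 1.** *A stochastic matrix of the form (1) is **absorbing** if every state of $\mathcal T$ has a path of positive probability to $S$.*

The following standard lemma shows that the objective is well defined. Its hypothesis holds for every absorbing $P$, with $\beta$ the least positive entry of $P$.

**Lemma 1.** *Suppose that every state of $\mathcal T$ has a path to $S$ whose steps each have probability at least $\beta>0$. Then $I-Q$ is invertible, and $h^T=\mathbf 1^T(I-Q)^{-1}$ satisfies $1\le h_i\le n\beta^{-n}$ and*

$$h_i=1+\sum_{j\in\mathcal T}p_{ij}h_j\qquad(i\in\mathcal T).\tag{2}$$

*Proof.* The sum of column $i$ of $Q^m$ is the probability of remaining in $\mathcal T$ for $m$ steps from $i$. The paths can be chosen with at most $n$ steps, so this probability is at most $(1-\beta^n)^{\lfloor m/n\rfloor}$. Hence $\sum_{m\ge0}Q^m$ converges, with column sums in $[1,n\beta^{-n}]$. By telescoping, it is the inverse of $I-Q$. Equation (2) restates $h^T(I-Q)=\mathbf 1^T$. □

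Thus $h_i$ is the expected absorption time from $i$. For an initial distribution $\pi$ on $\mathcal T$, the expected absorption time is

$$f(P,\pi)=\mathbf 1^T(I-Q)^{-1}\pi=\sum_{j\in\mathcal T}\pi_jh_j.\tag{3}$$

## Minimizing Absorption Time

**Definition 2** (Design problem; Ermon et al. 2014). *The input lists the states, an initial distribution $\pi$ on $\mathcal T$, closed intervals $I_{ij}\subseteq[0,1]$, and a set $\mathbb D\subseteq\mathcal T^4$. The task is to minimize $f(P,\pi)$ over absorbing $P$ subject to*

$$p_{ij}\in I_{ij}\quad(i,j\in\mathcal X),\qquad p_{ij}=p_{i'j'}\quad((ij,i'j')\in\mathbb D).\tag{4}$$

### Optimization tools

Ermon et al. infer efficient solvability from convexity without specifying a running time. To state one, we use two general facts from Grötschel, Lovász, and Schrijver (1988, Chapters 3 and 6). Neither is needed for convexity.

**(E1)** Given a polytope by rational linear constraints of total bit length $L$, one can decide in polynomial time whether it is empty. If it is not, one can compute in polynomial time its affine hull and a rational point in its relative interior. If it is full dimensional, its volume is at least $2^{-q(L)}$, for a fixed polynomial $q$.

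**(E2)** Let $K\subseteq[0,1]^d$ be closed and convex. Suppose a routine, given a rational point, either confirms that it lies in $K$ or returns a rational linear inequality that holds on $K$ and fails at that point. Given a rational $v>0$, the ellipsoid method either finds a rational point of $K$ or certifies that $\operatorname{vol}K<v$. It runs in oracle-polynomial time in $d$ and the bit length of $v$. (This is their Theorem 3.2.1, with exact separation.)

### Designing Optimal Reversible Chains

Fix a distribution $\pi>0$ on $\mathcal T$ and write $f(P)=f(P,\pi)$. Call a stochastic matrix of the form (1) *balanced* if

$$\pi_ip_{ij}=\pi_jp_{ji}\qquad(i,j\in\mathcal T).$$

The balanced matrices form a polytope. Let $\mathbb S_\pi$ be the set of those that are absorbing.

Adjoin a new index $0$ and put $\mathcal T_0=\mathcal T\cup\{0\}$. For balanced $P$, define a symmetric nonnegative array on $\mathcal T_0$ by

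$$w_{ij}=\pi_ip_{ij},\qquad w_{i0}=w_{0i}=\pi_i,\qquad w_{00}=0\qquad(i,j\in\mathcal T).$$

Throughout, $u$ ranges over the real vectors on $\mathcal T_0$ with $u_0=1$. Each such vector gives an affine function of $P$:

$$\ell_u(P)=\sum_{i,j\in\mathcal T_0}w_{ij}u_iu_j-\sum_{i\in\mathcal T}\pi_iu_i^2 .$$

**Proposition 1.** *Let $P$ be balanced. If $P$ is absorbing, then $f(P)=\max_u\ell_u(P)$, and the maximum is attained at $u=h$, where $h_0=1$. Otherwise $\sup_u\ell_u(P)=\infty$.*

*Proof.* Let $P$ be absorbing. By (2) and (3), the sum $\sum_{j\in\mathcal T_0}w_{ij}h_j$ equals $\pi_ih_i$ for $i\in\mathcal T$ and equals $f(P)$ for $i=0$. Multiply the arithmetic-geometric mean inequality

$$u_iu_j\le\frac12\Big(u_i^2\,\frac{h_j}{h_i}+u_j^2\,\frac{h_i}{h_j}\Big)$$

by $w_{ij}$ and sum. The two terms on the right have equal sums because $w$ is symmetric, so

$$\sum_{i,j\in\mathcal T_0}w_{ij}u_iu_j\;\le\;\sum_{i\in\mathcal T_0}\frac{u_i^2}{h_i}\sum_{j\in\mathcal T_0}w_{ij}h_j\;=\;f(P)+\sum_{i\in\mathcal T}\pi_iu_i^2,\tag{5}$$

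with equality at $u=h$. This is the first claim.

If $P$ is not absorbing, the states that cannot reach $S$ form a nonempty set $C\subseteq\mathcal T$ that the chain never leaves. Taking $u=s$ on $C$ and $u=0$ on $\mathcal T\setminus C$ gives $\ell_u(P)=2s\,\pi(C)$, which is unbounded in $s$. □

The array also explains why the chain is started from $\pi$. Row $0$ carries the initial distribution, column $0$ carries the balancing distribution, and symmetry makes them agree. Without this agreement convexity can fail. Take $\mathcal T=\{1,2\}$ and $p_{12}=p_{21}=c\in[0,\frac12]$, with absorption probabilities $\frac12$ and $\frac14$ and the remaining mass on self-loops. This chain is balanced for the uniform distribution, but its absorption time from state $1$ is $(2+16c)/(1+6c)$, which is strictly concave.

**Theorem 1** (Ermon et al. 2014, with the running time made explicit). *Let $\pi>0$ be a distribution on $\mathcal T$.*

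1. *The set $\mathbb S_\pi$ is convex.*
2. *The function $f(P,\pi)$ is convex in $P$ on $\mathbb S_\pi$.*
3. *The design problem with initial distribution $\pi$ and the added constraint $P\in\mathbb S_\pi$ is a convex program and can be solved efficiently. Precisely, given rational data and $\varepsilon=2^{-k}$ with $k\in\mathbb N$, one can either detect infeasibility or find a feasible $P$ whose value is within $\varepsilon$ of the minimum, in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* Let $P=\lambda P_1+(1-\lambda)P_2$ with $P_1,P_2\in\mathbb S_\pi$ and $\lambda\in[0,1]$. Then $P$ is balanced, and for every $u$,

$$\ell_u(P)=\lambda\ell_u(P_1)+(1-\lambda)\ell_u(P_2)\le\lambda f(P_1)+(1-\lambda)f(P_2).$$

By Proposition 1, $P$ is absorbing and $f(P)$ obeys the same bound. This proves parts 1 and 2. The constraints (4) are linear, so the problem in part 3 is a convex program.

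The original proof ends at this point. It remains to check the explicit running time, which is a routine use of (E1) and (E2).

*Separation.* Let $F$ be the polytope of balanced matrices satisfying (4). For $t>0$ put

$$K_t=\{P\in F:\ \ell_u(P)\le t\text{ for all }u\}.$$

By Proposition 1, $K_t$ consists of the feasible chains with $f\le t$. These sets are convex, compact and nested, so a feasible problem attains its minimum $f^*$ at some $P^*$.

For rational $P$ and $t$, separation takes polynomial time. If $P\notin F$, return a violated constraint. If $P\in F$ is not absorbing, find $C$ by graph search and return $\ell_u\le t$, with $u$ as in Proposition 1 and $s=t/\pi(C)$. Otherwise solve (2). Then either $f(P)\le t$ and $P\in K_t$, or $P$ violates $\ell_h\le t$.

*Volume.* If $F$ is empty, report infeasibility. Otherwise compute a relative interior point $P^\circ$ by (E1). Any entry that vanishes at $P^\circ$ vanishes throughout $F$, so the problem is feasible exactly when $P^\circ$ is absorbing. Assume that it is, and let $d=\dim F$. If $d=0$, return $P^\circ$. Otherwise use Gaussian elimination to choose $d$ matrix entries as coordinates on the affine hull, making $F$ a full-dimensional polytope in $[0,1]^d$.

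Let $\beta$ be the least positive entry of $P^\circ$. Put $M=n(2/\beta)^n$, which has polynomial bit length, and $\delta=\varepsilon/(2M)$. Every matrix in $\frac12(P^\circ+F)$ is entrywise at least $\frac12P^\circ$, so it is absorbing and has $f\le M$ by Lemma 1. By parts 1 and 2,

$$K_t\supseteq(1-\delta)P^*+\tfrac\delta2(P^\circ+F)\qquad\text{whenever }t\ge f^*+\varepsilon/2 .$$

The set on the right has volume $(\delta/2)^d\operatorname{vol}F$. By (E1), this is at least a computable rational $v>0$ of polynomial bit length. With this $v$, (E2) finds a point of $K_t$ whenever $t\ge f^*+\varepsilon/2$.

*Bisection.* Start with $[a,b]=[0,M]$ and store $P^\circ$. Run (E2) at $t=(a+b)/2$. If it finds a point, store that point and set $b=t$. Otherwise set $a=t$. At all times $a<f^*+\varepsilon/2$, and the stored chain is feasible with value at most $b$. After $\lceil\log_2(2M/\varepsilon)\rceil$ rounds we have $b-a\le\varepsilon/2$, so that value is less than $f^*+\varepsilon$. □

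Taking $\pi$ uniform gives the theorem for chains with symmetric $Q$ and a uniform start.

## Comparing the Proofs

Line (5) replaces the symmetrization, the eigenvalue argument and the cited matrix convexity theorem of the original proof. The convexity of $\mathbb S_\pi$, derived there from a separate proposition about paths, follows here from the same inequality as the convexity of $f$.

The proof by the Dirichlet principle is closer. It works with the form

$$\mathcal E(x,y)=\sum_{i\in\mathcal T}\pi_ix_iy_i-\sum_{i,j\in\mathcal T}\pi_ip_{ij}x_iy_j .$$

Its first stage proves $\mathcal E(x,x)\ge0$ by pairing $(i,j)$ with $(j,i)$, using the arithmetic-geometric mean inequality, balance, and $\sum_{j\in\mathcal T}p_{ij}\le1$. Its second stage expands $\mathcal E(u-h,u-h)$, uses balance again to merge the cross terms, and evaluates $\mathcal E(u,h)$ and $\mathcal E(h,h)$ from (2).

Line (5) is one pairing, like the first stage alone. At the price of one extra index and the weights $h_j/h_i$, the second stage disappears. Balance and equation (2) are each used once, and the bound on $\sum_jp_{ij}$ does not enter. This saving is smaller than the saving over the original proof, since the Dirichlet argument is already short. Lemma 1 and the running time check are not particular to our route: each of the three proofs needs a well-defined objective, and each needs such a check to yield an explicit time bound.

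## Conclusion

For absorbing chains that are balanced with respect to a fixed positive initial distribution, one weighted pairing shows that the expected absorption time is a maximum of affine functions of the transition matrix. This formula gives the convexity of the set of chains and of the objective, along with the separating hyperplanes needed to optimize to any given accuracy in polynomial time.
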